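# A SHORT PROOF OF THE STROMQUIST–STONE CONDITIONS FOR CONSTRAINED OPTIMIZATION OF FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Stromquist and Stone found necessary conditions for a nonnegative function on a product of σ-finite spaces to maximize a functional under a cost constraint at each time. Their one assumption on the functional is that its Gateaux differential at the maximizer has a kernel. We prove their theorem, under the same hypotheses, by evaluating the differential in a single explicit direction. The multiplier is a ratio of two integrals, and the only tool is the Fubini–Tonelli theorem. For concave functionals and allocations that exhaust the budget, the conditions are also sufficient if the multiplier is nonnegative. This sign condition, which the original statement omits, cannot be dropped.

**1. Introduction.** Effort is to be distributed over space and time so as to maximize a functional $P$, subject to a budget at each time. The main theorem of Stromquist and Stone [10, Theorem 1] says that an optimal allocation puts effort only where the marginal return per unit cost attains its highest level $\lambda(t)$, and that $\lambda$ can be chosen measurable. This paper gives a simpler proof.

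Conditions of this kind arose in the search for moving targets. Hellman [4] treated diffusing targets, and S. S. Brown [2] treated discrete time and space. Stone [8] allowed general target motion, using the Dubovitskii–Milyutin theorem and a measurable selection argument. Stromquist and Stone removed both tools and passed to general functionals. The monograph [9] covers the later development of the subject. We have not compared its text, and the simplest earlier proof of the full theorem that we know is the one in [10].

That proof forms, at each time, an essential supremum and an essential infimum of the marginal return per unit cost. A lemma shows that both are measurable. If there is a gap between them, a measurable threshold is placed in it, and effort is moved from a set below the threshold to a set above it. The transfer is balanced by a quotient that must be shown to be well defined and finite. Casas and Kunisch [3, Corollary 3.2] obtain a related condition in parabolic control, again from an essential supremum and a transfer between two sets.

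We compare the marginal return with its *average* under the optimal allocation. We scale down the whole allocation at each time and spend the savings where the return is above average. The differential in this direction is the integral of a nonnegative function, so optimality shows that the return exceeds its average almost nowhere. A function that never exceeds its own average equals that average almost everywhere that the weight is positive, and this gives the rest of the theorem. The essential extrema, the measurability lemma, the intermediate threshold, the second set and the balancing quotient are no longer needed.

The idea of shifting weight toward better-than-average choices comes from game theory, where it appears in G. W. Brown and von Neumann [1] and Nash [6]. For finitely many locations and one time, our direction has the form of Sandholm's excess payoff dynamics [7], and (7) below is the familiar calculation that such dynamics are positively correlated with payoffs. Hofbauer, Oechssler and Riedel [5] treat a continuum of strategies. The integrable weight $a$ is borrowed from [10]. Our contribution is to observe that this direction can be used at all times at once, and that it then yields the full theorem, including the measurability of the multiplier.

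The proof is in §2. In §3 we treat sufficiency, following [10] except for a correction concerning the sign of $\lambda$. Examples are given in §4.

**2. Necessary conditions.** The setting is that of [10]. The measure spaces $(Y,\nu)$ and $(T,\tau)$ are σ-finite, and $\mu$ is their product measure. When $\nu$ and $\tau$ are complete, $\mu$ may also be the completed product. Fix a measurable set $Z\subset Y\times T$, with sections $Z_t=\{y:(y,t)\in Z\}$. Fix also a measurable cost $c:Z\to(0,\infty)$ and a measurable budget $m:T\to[0,\infty)$.

For a measurable function $f$ on $Z$, write
$$\langle f\rangle(t)=\int_{Z_t}f(y,t)\,d\nu(y).$$
The Fubini–Tonelli theorem states that if $f$ is nonnegative or integrable, then $\langle f\rangle$ is defined a.e., is measurable, and satisfies $\int_Z f\,d\mu=\int_T\langle f\rangle\,d\tau$. When $\langle f\rangle$ is finite a.e., we give it the value $0$ on the exceptional null set. Functions of $y$ alone or of $t$ alone are also regarded as functions on $Z$.

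Let $\Psi$ consist of the measurable $\psi:Z\to[0,\infty)$ with
$$\langle c\psi\rangle\le m\quad\text{a.e.},\tag{1}$$
and let $\Psi_0$ consist of those for which equality holds a.e. For $\psi\in\Psi$, let $K(\psi)$ be the set of feasible directions, that is, of real measurable $h$ with $\psi+\epsilon h\in\Psi$ for all small $\epsilon>0$.

A functional $P:\Psi\to\mathbf R$ has a *Gateaux differential at $\psi$ with kernel $d$* if $d:Z\to\mathbf R$ is measurable and, for every $h\in K(\psi)$,
$$P'[\psi,h]:=\lim_{\epsilon\to0^+}\frac{P[\psi+\epsilon h]-P[\psi]}{\epsilon}=\int_Z h d\;d\mu.\tag{2}$$
As usual, the limit and the integral are real numbers, so $hd$ is integrable. The kernel may depend on $\psi$. An allocation is *optimal* if it maximizes $P$ over $\Psi$.

THEOREM 1 (Stromquist and Stone). *Suppose that $\psi^*\in\Psi$ is optimal and that $P$ has a Gateaux differential at $\psi^*$ with kernel $d$. Then there is a measurable $\lambda:T\to(-\infty,\infty]$ such that, for a.e. $(y,t)\in Z$,*
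$$d(y,t)\le\lambda(t)c(y,t),\quad\text{with equality if }\psi^*(y,t)>0.\tag{3}$$

PROOF. Since $-\psi^*\in K(\psi^*)$, the function $\psi^*d$ is integrable. By this and (1), we may define real measurable functions
$$s=\langle c\psi^*\rangle,\qquad g=\langle\psi^*d\rangle,\qquad e=\frac{sd}{c}-g.\tag{4}$$
They satisfy
$$\langle c\psi^*e\rangle=sg-gs=0.\tag{5}$$

We show that $e\le0$ a.e. Since $\nu$ is σ-finite, there is a measurable $a:Y\to(0,\infty)$ with $\int_Ya\,d\nu\le1$. Let $q=a$ where $e>0$ and $q=0$ on the rest of $Z$, and put
$$h=\frac{sq}{c}-\langle q\rangle\psi^*.\tag{6}$$
Because $0\le\langle q\rangle\le1$, we have $\psi^*+\epsilon h\ge0$ for $0<\epsilon\le1$. Also $\langle ch\rangle=s\langle q\rangle-\langle q\rangle s=0$, so the cost is unchanged. Hence $h\in K(\psi^*)$.

The difference $hd-qe=gq-\langle q\rangle\psi^*d$ has section integral $g\langle q\rangle-\langle q\rangle g=0$. Optimality and the Fubini–Tonelli theorem therefore give
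$$0\ge P'[\psi^*,h]=\int_T\langle hd\rangle\,d\tau=\int_T\langle qe\rangle\,d\tau=\int_Z a\max(e,0)\,d\mu.\tag{7}$$
Thus $e\le0$ a.e. By (5), it follows that $e=0$ a.e. on $\{\psi^*>0\}$.

Where $s>0$, these two facts are (3) with $\lambda=g/s$. Where $s=0$, we have $\psi^*=0$ a.e., and (3) holds with $\lambda=+\infty$. ∎

*Note.* The same proof works if infinite values are permitted in (2). In (4)–(6), replace $\psi^*$ by $\varphi=c\psi^*/(c+|d|)$. This function satisfies $0\le\varphi\le\psi^*$ and is positive exactly where $\psi^*$ is. Since $\varphi|d|\le c\psi^*$, the finiteness of $s$ and $g$ now follows from (1) alone. The first equality in (7) follows by applying Tonelli's theorem to the positive and negative parts of $hd$, at least one of which has a finite integral.

**3. Sufficient conditions and upper bounds.** We turn to the converse for concave $P$. The argument is that of [10, §3], which extends a bound of Washburn [11]. We make explicit the hypothesis $\lambda\ge0$. It is used in [10] when the budget inequality is multiplied by the multiplier, and without it Lemma 2 and Theorem 2 of that paper fail as printed (see §4). We use the convention $\infty\cdot0=0$.

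LEMMA 1. *Let $P$ be concave on $\Psi$, with a Gateaux differential at $\psi\in\Psi_0$ having kernel $d$. If $\lambda:T\to[0,\infty]$ is measurable and $d\le\lambda c$ a.e., then every $\psi'\in\Psi$ satisfies*
$$P[\psi']\le P[\psi]+\int_Z(\lambda c-d)\psi\,d\mu.\tag{8}$$

PROOF. Both $-\psi$ and $\psi'-\psi$ lie in $K(\psi)$, so $\psi d$ and $\psi'd$ are integrable. By concavity, the difference quotient in (2) for $h=\psi'-\psi$ is at least $P[\psi']-P[\psi]$ when $0<\epsilon\le1$. Hence
$$P[\psi']-P[\psi]\le\int_Z\psi'd\;d\mu-\int_Z\psi d\;d\mu.$$
Since $\lambda\ge0$ and $\langle c\psi'\rangle\le m=\langle c\psi\rangle$ a.e.,
$$\int_Z\psi'd\;d\mu\le\int_T\lambda\langle c\psi'\rangle\,d\tau\le\int_T\lambda\langle c\psi\rangle\,d\tau=\int_Z\lambda c\psi\,d\mu.$$
Together these give (8). ∎

THEOREM 2. *Let $P$ be concave on $\Psi$, with a Gateaux differential at $\psi^*\in\Psi_0$ having kernel $d$. Then $\psi^*$ is optimal if and only if (3) holds a.e. for some measurable $\lambda:T\to[0,\infty]$.*

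PROOF. If such a $\lambda$ exists, the integral in (8) vanishes for $\psi=\psi^*$, so $\psi^*$ is optimal.

Conversely, let $\psi^*$ be optimal and let $g$ be as in (4). The direction $h=-\psi^*\mathbf 1_{\{g<0\}}$ lies in $K(\psi^*)$, so
$$0\ge P'[\psi^*,h]=\int_T\max(-g,0)\,d\tau.$$
Thus $g\ge0$ a.e. The multiplier constructed in the proof of Theorem 1 is therefore nonnegative after a change on a null set. ∎

**4. Examples.** The first example evaluates the multiplier in the basic search problem of [10]. The other two concern its range.

*Optimal detection search.* Let $Y$ be the plane with Lebesgue measure and $T=\{0,\dots,N\}$ with counting measure. Take $Z=Y\times T$, $c=1$ and $m>0$. The target's position $X_t$ has density $p_t$. The sweep width $W\ge0$ is measurable, and we assume that $W(y,t)p_t(y)$ is bounded. The detection function $b:[0,\infty)\to[0,1]$ has a bounded nonnegative derivative. The probability of detection is
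$$P[\psi]=E[b(\zeta)],\qquad\zeta=\sum_{t=0}^NW(X_t,t)\psi(X_t,t).$$
Every $h\in K(\psi)$ is integrable, so dominated convergence gives (2) with the kernel found in [8] and [10],
$$d(y,t)=E[b'(\zeta)\mid X_t=y]\,W(y,t)p_t(y).$$
For $\psi\in\Psi_0$, the ratio $g/s$ becomes
$$\lambda(t)=\frac{E[b'(\zeta)W(X_t,t)\psi(X_t,t)]}{m(t)}\ge0.$$
If $b$ is concave, then so is $P$. In that case $\psi\in\Psi_0$ is optimal exactly when $d\le\lambda$ a.e. for this explicit $\lambda$. Necessity comes from the proof of Theorem 1. Sufficiency comes from Theorem 2, since (5) supplies the equality in (3).

*An infinite multiplier.* Let $T$ be a point of unit mass and $Y=(0,\infty)$ with Lebesgue measure. Take $Z=Y\times T$, $c=1$, $m=0$, $P=0$ and $\psi^*=0$. Every feasible direction vanishes a.e., so $d(y)=y$ is a kernel. No finite $\lambda$ satisfies (3), so Theorem 1 must allow the value $+\infty$.

*A negative multiplier.* Let $Y$ and $T$ be points of unit mass, with $Z=Y\times T$ and $c=m=1$, so that $\Psi=[0,1]$. The functional $P[\psi]=-\psi$ is concave and has kernel $d=-1$. The allocation $\psi^*=1$ lies in $\Psi_0$ and satisfies (3) with $\lambda=-1$, yet it is the unique minimizer of $P$. Sufficiency therefore needs the sign condition. Applications with $d\ge0$, such as detection search, are unaffected, because there any multiplier satisfying (3) can be replaced by its positive part.
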